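# A SHORT PROOF OF THE STABILITY BOUNDS FOR ZERO-ONE KNAPSACK APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Oguz and Magazine bounded the cost of approximating an $n$-item knapsack problem in terms of its stability number $K$. Both of their approximation guarantees are derived here from one dynamic program on signed changes to the greedy solution. Once that solution and $K$ are known, relative error $\epsilon$ is reached in $O(nK^2/\epsilon)$ time and $O(K/\epsilon)$ working space, or in $O(nK/\epsilon)$ time and space. An example shows that the enumeration procedure originally proposed for one of the guarantees does not attain it.

Keywords: Knapsack problems, stability number, approximation algorithms.

**RÉSUMÉ**

Une seule récurrence, portant sur les modifications de la solution gloutonne, fournit les deux garanties d'approximation d'Oguz et Magazine. Un exemple montre que l'énumération proposée à l'origine pour l'une d'elles ne l'atteint pas.

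Mots clés : sac à dos ; nombre de stabilité ; algorithmes d'approximation.

## 1. INTRODUCTION

Reduced costs limit how far a good knapsack solution can move from the greedy one. Dembo and Hammer [2] use this to fix single variables. Oguz and Magazine [9] treat sets of variables and summarize the information in a stability number $K$. Related uses of reduced costs appear in Vimont, Boussier and Vasquez [11] and Yang [12].

No statement in [9] is labelled a theorem. We take its main theorem to be the following pair of guarantees, where $N$ is the set of $n$ items and $S$ is the greedy solution.

**(A)** Relative error $\epsilon$ can be reached in space $O(K^2/\epsilon)$ and time

$$O\big((nK^2\log n)/\epsilon+K^2/\epsilon+(K^2/\epsilon)\log(K^2/\epsilon)\big). \tag{1}$$

**(B)** Let $K\le |S|$ and $R=\lfloor |S|/K\rfloor/(\lfloor |S|/K\rfloor+1)$. For $1\le L\le K-2$, a fraction $(R+L)/(L+1)$ of the optimum can be reached in time

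$$O\big(L^2|S|^{L+1}|N\setminus S|^{L+1}\big). \tag{2}$$

For $L=K-1\ge1$, this time suffices to find an optimal solution.

The argument for (A) in [9] uses separate dynamic programs for removals and insertions. It solves each by the recursive halving of Magazine and Oguz [8], sorts and matches the two tables, and refers elsewhere for the rounding analysis. The argument for (B) uses a different algorithm, based on partial enumeration. We know of no later proof of either statement.

We treat a removal as an item of negative value and round all values downward. One recursion then suffices, with no halving and no sorting or matching of tables. Its error bound is one chain of inequalities, and the ratio in (B) follows by choosing $\epsilon$. No outside result is used. A change of algorithm in (B) is necessary: Section 3.2 shows that (B) is false as a statement about the particular procedure printed in [9].

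The ingredients are known. Proposition 1 below is the reduced cost argument of [9]. Scaling of values is due to Ibarra and Kim [4] and Lawler [6], and Caprara et al. [1] scale by a bound on the number of chosen items. Pisinger [10] runs dynamic programming from the greedy solution, and negative items appear in exact algorithms such as those of He and Xu [3]. Recovering a solution by repeated computation is a textbook device [5]; see also [7] for general background. The contribution here is their combination into a shorter proof with smaller bounds.

## 2. STABILITY FOR THE ZERO-ONE KNAPSACK PROBLEM

Let $N=\{1,\dots,n\}$ and consider

$$\text{(KP)}\qquad z^*=\max\Big\{\sum_{j\in N}c_jx_j:\ \sum_{j\in N}a_jx_j\le b,\ \ x\in\{0,1\}^n\Big\},$$

where $c_j>0$ and $0<a_j\le b<\sum_i a_i$. For any vector $u$, write $u(D)=\sum_{j\in D}u_j$.

Number the items by nonincreasing $c_j/a_j$. The greedy solution is the longest initial segment $S=\{1,\dots,r-1\}$ that fits. Put

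$$\lambda=c_r/a_r,\quad \theta=b-a(S),\quad \bar c_j=c_j-\lambda a_j,\quad z^l=c(S),\quad z^u=z^l+\lambda\theta .$$

**Definition**

The *stability number* $K$ is the least positive integer such that

$$\sum_{j\in J}|\bar c_j|\ge\lambda\theta\qquad\text{for every }J\subseteq N\setminus\{r\}\text{ with }|J|=K. \tag{3}$$

This is the property used in the proofs of [9], whose definition prints $|J|\le K$ for $|J|=K$. Where [9] leaves the number undefined, (3) gives $K=n$. The proofs below remain valid for any larger $K$.

Condition (3) need only be tested on the $K$ smallest terms. Thus two sorts find $S$ and $K$ in $O(n\log n)$ time, which is within both (1) and (2). From now on they are regarded as known. Arithmetic operations have unit cost, and working space excludes the input.

We describe a solution by the set $D$ of variables in which it differs from the greedy solution. Let

$$(p_j,w_j)=\begin{cases}(-c_j,-a_j)& j\in S,\\ (c_j,a_j)& j\notin S.\end{cases}$$

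The solution described by $D$ has value $z^l+p(D)$. It is feasible exactly when $w(D)\le\theta$, and we then call $D$ *feasible*.

**Proposition 1:**

If $D$ is feasible, then $p(D)\le\lambda\theta$. If also $p(D)>0$, then $|D\setminus\{r\}|\le K-1$, and so $|D|\le K$.

**Proof:**

Since $\bar c_j\ge0$ on $S$ and $\bar c_j\le0$ elsewhere, $|\bar c_j|=\lambda w_j-p_j$. Hence

$$0\le\sum_{j\in D}|\bar c_j|=\lambda w(D)-p(D)\le\lambda\theta-p(D). \tag{4}$$

If $p(D)>0$, then (3) prevents $D$ from containing $K$ elements of $N\setminus\{r\}$. •

Fix a set $D^*$ describing an optimal solution, with $D^*=\emptyset$ if the greedy solution is optimal. Proposition 1 gives

$$|D^*|\le K,\qquad z^*\le z^u\le z^l+c_r\le 2z^*, \tag{5}$$

where the last two inequalities hold because $\theta<a_r$ and item $r$ fits by itself.

The convention on $D^*$ matters, although [9] states its distance bound for every optimal solution. With $c=(2,2)$, $a=(1,2)$ and $b=2$, we have $K=1$, yet the optimal solution $x=(0,1)$ changes both variables.

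The next result covers what [9] says about the greedy solution itself. It is not needed afterwards.

**Proposition 2:**

If $K=1$, then $z^l=z^*$. If $K\le|S|$, then $z^l\ge\dfrac{|S|}{|S|+K}\,z^*\ge Rz^*$.

**Proof:**

If $K=1$, then $D^*\subseteq\{r\}$, and $w_r>\theta$ forces $D^*=\emptyset$. If $K\le|S|$, let $J$ consist of the $K$ least valuable items of $S$. Then $z^*-z^l\le\lambda\theta\le\bar c(J)\le c(J)\le Kz^l/|S|$. •

## 3. CONSEQUENCES OF STABILITY

### 3.1 Consequence for Fully Polynomial Approximation

**Theorem:**

Let $0<\epsilon\le1$. Given $S$ and $K$, a feasible solution of value at least $(1-\epsilon)z^*$ can be found

(i) in $O(nK/\epsilon)$ time and space, or

(ii) in $O(nK^2/\epsilon)$ time and $O(K/\epsilon)$ working space.

Part (ii) implies (A). Both parts use the following algorithm.

Step 1: Set $\delta=\epsilon z^u/(2K)$ and $q_j=\lfloor p_j/\delta\rfloor$.

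Step 2: Set $f_0(0)=0$ and $f_0(v)=\infty$ for $v\ne0$. For $j=1,\dots,n$ and all integers $v$ with $|v|\le3K/\epsilon$, compute

$$f_j(v)=\min\{f_{j-1}(v),\ f_{j-1}(v-q_j)+w_j\}, \tag{6}$$

reading entries outside this range as $\infty$.

Step 3: Find the largest $\hat v$ with $f_n(\hat v)\le\theta$. Since $f_n(0)\le0$, we have $\hat v\ge0$. If $\hat v=0$, return $D=\emptyset$. Otherwise trace (6) backward and return a set $D$ with $q(D)=\hat v$ and $w(D)=f_n(\hat v)$.

**Proof:**

*Accuracy.* The returned set is feasible and has $q(D)=\hat v$.

For $E\subseteq D^*$, the negative terms of $p(E)$ come from the greedy solution and the positive terms from an optimal one. Hence $|p(E)|\le z^u$. Since $|E|\le K$, it follows that $|q(E)|\le z^u/\delta+K\le3K/\epsilon$.

The sets $E_j=D^*\cap\{1,\dots,j\}$ therefore stay in the range of (6), and induction on $j$ gives $f_j(q(E_j))\le w(E_j)$. At $j=n$ this shows $\hat v\ge q(D^*)$. By (5),

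$$p(D)\ \ge\ \delta\hat v\ \ge\ \delta q(D^*)\ \ge\ p(D^*)-K\delta\ \ge\ p(D^*)-\epsilon z^*. \tag{7}$$

Adding $z^l$ gives the required value.

*Cost.* The table has $n+1$ rows of length $O(K/\epsilon)$. To trace back from a finite entry $f_j(v)$, find the last $i\le j$ with $f_i(v)<f_{i-1}(v)$, put $i$ into $D$, and continue from $f_{i-1}(v-q_i)$. If there is no such $i$, then $v=0$ and $f_j(v)=0$, and the trace ends. With the table stored this takes $O(n)$ steps, proving (i).

For (ii), keep only two rows, compute each $q_j$ when needed, and find each successive $i$ by running (6) again. A trace is made only when $\hat v>0$. In that case $p(D)>0$ by (7), so $|D|\le K$ by Proposition 1. At most $K+1$ further runs are therefore needed. •

### 3.2 Consequence for Polynomial Approximation

**Corollary:**

Given $S$ and $K$ with $K\le|S|$, and any $L\ge1$, a feasible solution of value at least $\dfrac{R+L}{L+1}\,z^*$ can be found in $O(Ln|S|)$ time.

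**Proof:**

Apply part (i) with $\epsilon=(1-R)/(L+1)$. Then $1-\epsilon=(R+L)/(L+1)$, and

$$K/\epsilon=K(\lfloor|S|/K\rfloor+1)(L+1)\le4L|S|.\quad •$$

Since $n\le2|S|\,|N\setminus S|$, this time is within (2) for every $L\ge1$. This proves the approximation statement of (B), with linear rather than exponential dependence on $L$.

The procedure of [9, Section 3.1] removes at most $L$ items of $S$, keeps the others, and fills the remaining space. It can miss the stated ratio, even with the parameters of the illustration in [9]: $n=100$, $|S|=25$, $K=4$ and $L=1$. Take $b=224$ and the following items.

| Items | $c_j$ | $a_j$ | $\lvert\bar c_j\rvert$ |
|---|---|---|---|
| 1–23 | 100 | 1 | 99 |
| 24, 25 | 2 | 1 | 1 |
| 26 | 201 | 201 | 0 |
| 27–100 | 1 | 201 | 200 |

Here $r=26$, $\lambda=1$, $\theta=199$ and $z^l=2304$. Since $1+1+99<199<1+1+99+99$, we have $K=4$, and the promised ratio is $13/14>.928$.

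While 24 items of $S$ remain, no item outside $S$ fits, so the procedure obtains at most 2304. However, items 1–23 and 26 fit together and have value 2501. The ratio obtained is thus at most $2304/2501<.922$.

The example also refutes the intermediate estimate $m/(m+1)$, with $m=|S|-K+2+L$, from which [9] derives (B). For $L\le K-2$ we have $m\le|S|$, so part (i) reaches that ratio too, in $O(nK|S|)$ time. This time is within (2) when $L\ge2$; we do not claim that it is when $L=1$.

### 3.3 Consequence for Exact Enumeration

It remains to treat the case $L=K-1\ge1$ of (B). List the subsets of $N\setminus\{r\}$ with at most $L$ elements, test each with and without $r$, and keep the best feasible set. By Proposition 1, $D^*$ is among the sets tested.

There are at most $n^L$ such subsets, so the time is $O(Ln^L)$. Put $h=|S|\,|N\setminus S|$. Then $n\le h+1$ and $L\le|S|\le h$, so $n^L\le(1+1/h)^Lh^L\le e\,h^L$. The time is therefore within (2), which completes the proof of (B).

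## 4. EXTENSION TO GENERAL ZERO-ONE PROGRAMS

The extension of stability noted in [9] follows from the same calculation. Let $a_j$ and $b$ be vectors, and suppose that a feasible solution $S$ and a vector $\lambda\ge0$ are given, with $\bar c_j=c_j-\lambda\cdot a_j$ nonnegative on $S$ and nonpositive elsewhere. Put $\theta=b-a(S)$.

Then (4) holds with inner products. Hence a feasible solution better than $S$ cannot change every variable of a set $J$ with $\sum_{j\in J}|\bar c_j|\ge\lambda\cdot\theta$. Recursion (6) compares scalar weights, so the Theorem is asserted only for a single constraint.
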